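\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\D}{D_K}
\newcommand{\Dh}{D_{\hat K}}

\title{Relative Error for the Gaussian Kernel Distance\\ via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Fourier features send $\R^d$ to a Euclidean space whose distances imitate the Gaussian kernel distance. Chen and Phillips proved that $O(\frac{d}{\eps^2}\log\frac{d\M}{\eps\delta})$ features give relative error $\eps$, with probability $1-\delta$, simultaneously for all pairs of points at most $\M$ bandwidths apart. We give a short, self-contained proof, with the slightly better bound $O(\frac{1}{\eps^2}(d\log\frac{\M}{\eps}+\log\frac1\delta))$. Earlier proofs need a separate analysis of very close pairs. We observe that the feature distance is translation invariant, so if it underestimated a short vector, it would also underestimate a longer multiple of that vector. After this observation, one Chernoff bound and one ordinary net are enough.
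\end{abstract}

\section{Introduction}

Kernel methods treat a similarity $K(x,y)$ as an inner product $\langle\phi(x),\phi(y)\rangle$ in a Hilbert space, and run linear algorithms there. For the Gaussian kernel $K(x,y)=e^{-\|x-y\|^2/2\sigma^2}$ on $\R^d$, the geometry these algorithms see is that of the \emph{kernel distance}
\[
\D(x,y)=\|\phi(x)-\phi(y)\|=\sqrt{2-2K(x,y)}.
\]
Since $\phi$ is infinite dimensional, it is often replaced by the random Fourier features of Rahimi and Recht~\cite{RR}. Draw $\omega_1,\dots,\omega_t$ independently from $\mathcal N(0,\sigma^{-2}I_d)$, and set
\[
\hat\phi(x)=\frac1{\sqrt t}\big(\cos\langle\omega_i,x\rangle,\ \sin\langle\omega_i,x\rangle\big)_{i=1}^t\in\R^{2t},
\qquad
\Dh(x,y)=\|\hat\phi(x)-\hat\phi(y)\|.
\]
In analogy with the Johnson--Lindenstrauss Lemma~\cite{JL}, we ask how large $t$ must be to guarantee
\begin{equation}\label{eq:goal}
(1-\eps)\,\D(x,y)^2\ \le\ \Dh(x,y)^2\ \le\ (1+\eps)\,\D(x,y)^2 .
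\end{equation}
For $x\ne y$ this places $\Dh/\D$ in $[1-\eps,1+\eps]$, and also $\D/\Dh$ when $\eps\le1/2$.

\subsection{Existing Proofs of Relative Error}

Rahimi and Recht~\cite{RR} bounded the additive error in $K$ over a bounded domain, using a net of difference vectors and a Lipschitz estimate. This does not give (\ref{eq:goal}), since $\D(x,y)$ may be far smaller than the mesh of any fixed net.

Chen and Phillips~\cite{CP} overcame this. Their main theorem states that
\begin{equation}\label{eq:CP}
t=O\Big(\frac{d}{\eps^2}\log\frac{d\M}{\eps\delta}\Big)
\end{equation}
frequencies suffice for (\ref{eq:goal}) to hold, with probability $1-\delta$, for all $x,y\in\R^d$ with $\|x-y\|/\sigma\le\M$.\footnote{Logarithms in asymptotic bounds are at least $1$. For $\M<1$ one uses the bound for $\M=1$, as the proof in~\cite{CP} does. The abstract of~\cite{CP} shortens (\ref{eq:CP}) to $O((d/\eps^2)\log\M)$; we refer to the theorem as stated at the end of its Section~5.}
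They also show that $O(\eps^{-2}\log n)$ frequencies suffice for $n$ given points. The one-pair estimate behind that bound was repaired in their 2026 revision, after Cheng et al.~\cite{CJWW} pointed out an error; it also follows from work of Boissonnat and Dutta~\cite{BD}.

We know of three arguments that establish (\ref{eq:goal}) for a continuum of pairs.
\begin{itemize}
\item Chen and Phillips~\cite{CP} divide the distances into three ranges. In the shortest, they expand the cosine to fourth order and control the quadratic and quartic terms separately along a net of segments (an ``urchin''). They fill the gaps between segments with a gradient bound that shrinks near the origin.
\item Dutta and Dutta~\cite{DDa} treat points on a manifold, using nets on tangent planes and a relative Lipschitz estimate for the ratio $\Dh^2/\D^2$.
\item Dutta and Dutta~\cite{DDb} later treat more general sets and kernels, again in three ranges. A Taylor expansion reduces very short chords to a quadratic process, and chaining controls that process and the two other ranges. On a ball their theorem gives the sharper count $O(\eps^{-2}(d\log\M+\log\frac1\delta))$.
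\end{itemize}

\subsection{Our Results}

We prove the theorem of Chen and Phillips with
\[
t=O\Big(\frac1{\eps^2}\Big(d\log\frac{\M}{\eps}+\log\frac1\delta\Big)\Big),
\]
which implies (\ref{eq:CP}). The proof has explicit constants and relies on no cited result. It needs no gradient estimate, Taylor remainder or chaining.

The idea is that short vectors can be handled deterministically. The feature distance never exceeds the length of a linear Gaussian projection, so it cannot overestimate a short vector $\Delta$ by much. Nor can it underestimate $\Delta$ by much, because the triangle inequality gives $\Dh(0,\Delta)\ge\Dh(0,k\Delta)/k$. We choose the integer $k$ so that $k\Delta$ is long enough for an ordinary net to control it, yet short enough that $\D$ is still nearly Euclidean.

Section~\ref{sec:basic} lists the elementary inequalities we use. Section~\ref{sec:pair} treats one pair, at any distance, and obtains the bound for $n$ points (Theorem~\ref{thm:n}). Section~\ref{sec:ball} proves the main theorem (Theorem~\ref{thm:main}). The lower bounds in~\cite{CP} are separate statements, which we do not revisit.

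\section{Basic Bounds and the Triangle Inequality}\label{sec:basic}

After rescaling the points we may assume $\sigma=1$. Both distances depend only on $\Delta=x-y$, and we write them as
\[
\D(\Delta)^2=2-2e^{-\|\Delta\|^2/2},
\qquad
\Dh(\Delta)^2=\frac1t\sum_{i=1}^t\big(2-2\cos\langle\omega_i,\Delta\rangle\big).
\]

\paragraph{Triangle inequality.}
Each $f\in\{\D,\Dh\}$ has the form $f(x-y)=\|\psi(x)-\psi(y)\|$ for a map $\psi$ into a Hilbert space. Apply the triangle inequality to the images of $0,p,\Delta$, and to the images of $0,\Delta,2\Delta,\dots,k\Delta$. For all $p,\Delta\in\R^d$ and integers $k\ge1$, this gives
\begin{equation}\label{eq:tri}
|f(\Delta)-f(p)|\le f(\Delta-p)
\qquad\text{and}\qquad
f(k\Delta)\le k f(\Delta).
\end{equation}

\paragraph{Comparison with $\ell_2$.}
Let $A$ be the $t\times d$ matrix with rows $\omega_i/\sqrt t$. Since $2-2\cos s\le s^2$,
\begin{equation}\label{eq:lin}
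\Dh(\Delta)\le\|A\Delta\|.
\end{equation}
For $v>0$ we have $\frac1{1-e^{-v}}=1+\frac1{e^v-1}\le1+\frac1v$. Taking $v=\|\Delta\|^2/2$, for $\Delta\neq0$, yields
\begin{equation}\label{eq:recip}
\frac1{\D(\Delta)^2}\le\frac12+\frac1{\|\Delta\|^2}.
\end{equation}
The right side is at most $(1+1/\|\Delta\|)^2$. Together with $1-e^{-v}\le v$, this shows
\begin{equation}\label{eq:near}
\frac{\|\Delta\|}{1+\|\Delta\|}\le\D(\Delta)\le\|\Delta\|.
\end{equation}

\paragraph{Roadmap.}
Call a vector $p\in\R^d$ \emph{$\eta$-good} if
\[
|\Dh(p)^2-\D(p)^2|\le\eta\,\D(p)^2
\qquad\text{and}\qquad
\|Ap\|^2\le(1+\eta)\|p\|^2 .
\]
We first show that a fixed vector is very likely to be good. We then show that if all points of one net are good, the relative error is small on the whole ball.

\section{Relative Error Bounds for Single Pairs and Finite Sets}\label{sec:pair}

As in the revised version of~\cite{CP}, we dominate each feature using a squared Gaussian. Inequality (\ref{eq:recip}) lets us do so at all distances at once. The second half of the proof is the usual argument for Bernstein's inequality~\cite{Ver}.

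\begin{lemma}\label{lem:pair}
For $\eta\in(0,1)$, each fixed $p\in\R^d$ is $\eta$-good with probability at least $1-4e^{-t\eta^2/64}$.
\end{lemma}

\begin{proof}
The zero vector is always good, so let $r=\|p\|>0$. The variables $g_i=\langle\omega_i,p\rangle/r$ are independent standard Gaussians. The ratio $\|Ap\|^2/r^2$ is the average of the $g_i^2$, and $\Dh(p)^2/\D(p)^2$ is the average of
\[
Y_i=\frac{2-2\cos(rg_i)}{\D(p)^2}.
\]
Here $\E Y_i=1$, because $\E\cos(rg_i)=e^{-r^2/2}$. By (\ref{eq:recip}),
\[
0\le Y_i\le\min\{4,\,r^2g_i^2\}\Big(\frac12+\frac1{r^2}\Big)\le2+g_i^2 .
\]
So with either choice $Z_i=Y_i-1$ or $Z_i=g_i^2-1$, the $Z_i$ are independent, have mean zero, and satisfy $|Z_i|\le1+g_i^2$.

It follows that $\E e^{|Z_i|/4}\le e^{1/4}\sqrt2<2$. For $|\lambda|\le1/4$ we then have
\[
\E e^{\lambda Z_i}
\le1+\sum_{j\ge2}\frac{\E|\lambda Z_i|^j}{j!}
\le1+(4\lambda)^2\big(\E e^{|Z_i|/4}-1\big)
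\le e^{16\lambda^2}.
\]
Markov's inequality for $e^{\lambda\sum_iZ_i}$ with $\lambda=\pm\eta/32$ gives $\Pr\big[|\frac1t\sum_iZ_i|>\eta\big]\le2e^{-t\eta^2/64}$. Adding the failure probabilities of the two choices proves the lemma.
\end{proof}

\begin{theorem}\label{thm:n}
Let $\eps,\delta\in(0,1)$ and let $X\subset\R^d$ have $n$ points. If $t\ge\frac{64}{\eps^2}\ln\frac{2n^2}{\delta}$, then with probability at least $1-\delta$, (\ref{eq:goal}) holds for all $x,y\in X$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:pair} with $\eta=\eps$ and a union bound over the $\binom n2$ pairs.
\end{proof}

\section{Relative Error Bounds for Bounded Diameter}\label{sec:ball}

Let $B_\M=\{\Delta\in\R^d:\|\Delta\|\le\M\}$. A \emph{$\gamma$-net} of $B_\M$ is a subset that has a point within Euclidean distance $\gamma$ of each point of $B_\M$. The next lemma holds for every choice of the frequencies.

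\begin{lemma}\label{lem:net}
Let $\M\ge1$ and $0<\eta\le1/6$. If every point of an $\eta^2$-net $\Gamma$ of $B_\M$ is $\eta$-good, then
\[
(1-6\eta)\,\D(\Delta)\le\Dh(\Delta)\le(1+4\eta)\,\D(\Delta)
\qquad\text{for all }\Delta\in B_\M .
\]
\end{lemma}

\begin{proof}
\textbf{Lipschitz bound.}
Take a unit vector $u$ with $\|Au\|$ equal to the operator norm $\|A\|$, and take $p\in\Gamma$ within $\eta^2$ of $u$. Then
\[
\|A\|\le\|Ap\|+\|A(u-p)\|\le(1+\eta/2)(1+\eta^2)+\eta^2\|A\| .
\]
As $\eta\le1/6$, this rearranges to give $\|A\|\le1+\eta$. By (\ref{eq:lin}),
\begin{equation}\label{eq:lip}
\Dh(\Delta)\le(1+\eta)\|\Delta\|\qquad\text{for all }\Delta\in\R^d.
\end{equation}

\noindent\textbf{Long vectors: $\eta\le\|\Delta\|\le\M$.}
Take $p\in\Gamma$ within $\eta^2$ of $\Delta$. By (\ref{eq:tri}), (\ref{eq:near}) and (\ref{eq:lip}), moving from $\Delta$ to $p$ changes $\D$ by at most $\eta^2$, and $\Dh$ by at most $(1+\eta)\eta^2$. Since $p$ is good,
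$|\Dh(p)-\D(p)|\le\eta\D(p)\le\eta\D(\Delta)+\eta^3$. Adding these three errors,
\begin{equation}\label{eq:long}
|\Dh(\Delta)-\D(\Delta)|\le\eta\,\D(\Delta)+2(1+\eta)\eta^2\le4\eta\,\D(\Delta).
\end{equation}
The last step uses $\eta\le(1+\eta)\D(\Delta)$, from (\ref{eq:near}), and $2(1+\eta)^2\le3$.

\medskip
\noindent\textbf{Short vectors: $0<\|\Delta\|<\eta$.}
By (\ref{eq:lip}) and (\ref{eq:near}), $\Dh(\Delta)\le(1+\eta)^2\D(\Delta)\le(1+4\eta)\D(\Delta)$. For the lower bound let $k=\lceil\eta/\|\Delta\|\rceil$. Then $\eta\le\|k\Delta\|\le2\eta\le\M$, so $k\Delta$ is a long vector. Applying (\ref{eq:tri}), (\ref{eq:long}) and the two sides of (\ref{eq:near}) in turn,
\[
\Dh(\Delta)\ \ge\ \frac{\Dh(k\Delta)}{k}\ \ge\ (1-4\eta)\frac{\D(k\Delta)}{k}\ \ge\ \frac{1-4\eta}{1+2\eta}\,\|\Delta\|\ \ge\ (1-6\eta)\,\D(\Delta).
\]
At $\Delta=0$ both distances vanish.
\end{proof}

It remains to count the points of the net.

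\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1)$ and $\M\ge1$, and suppose that
\[
t\ \ge\ \frac{10^4}{\eps^2}\Big(d\ln\frac{432\,\M}{\eps^2}+\ln\frac4\delta\Big).
\]
Then with probability at least $1-\delta$, (\ref{eq:goal}) holds simultaneously for all $x,y\in\R^d$ with $\|x-y\|/\sigma\le\M$.
\end{theorem}

\begin{proof}
Put $\eta=\eps/12$, and let $\Gamma$ be a maximal subset of $B_\M$ with pairwise distances greater than $\eta^2$. By maximality it is an $\eta^2$-net. The balls of radius $\eta^2/2$ around its points are disjoint and lie in $B_{\M+\eta^2/2}$, so comparing volumes gives
\[
|\Gamma|\le(1+2\M/\eta^2)^d\le(3\M/\eta^2)^d=(432\,\M/\eps^2)^d .
\]
Since $64\cdot12^2<10^4$, we have $4|\Gamma|e^{-t\eta^2/64}\le\delta$. By Lemma~\ref{lem:pair}, all points of $\Gamma$ are therefore $\eta$-good with probability at least $1-\delta$. On this event, square the conclusion of Lemma~\ref{lem:net} and use $(1-6\eta)^2\ge1-\eps$ and $(1+4\eta)^2\le1+\eps$.
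\end{proof}

\section{Discussion}

\paragraph{Where the saving comes from.}
The direct way to bound $\Dh$ from below near the origin is $2-2\cos s\ge s^2-s^4/12$. This introduces the quartic form $\frac1t\sum_i\langle\omega_i,u\rangle^4$ in the direction $u$ of $\Delta$. That form is not bounded by a constant over unit vectors when $t\ll d^2$: at $u=\omega_1/\|\omega_1\|$ it is at least $\|\omega_1\|^4/t$, which is typically about $d^2/t$. So it requires its own estimate and its own cutoff scale. The inequality $\Dh(\Delta)\ge\Dh(k\Delta)/k$ has no remainder to estimate. The matching upper bound is (\ref{eq:lip}), which the net argument needs in any case.

\paragraph{Sources of the ingredients.}
The theorem, and the comparison of $\hat\phi$ with a linear Gaussian projection at small scales, are due to Chen and Phillips~\cite{CP}. The step for long vectors follows the net argument of Rahimi and Recht~\cite{RR}. Bounding an operator norm through a net is standard; see Baraniuk et al.~\cite{BDDW}. The second inequality in (\ref{eq:tri}) is classical as well, and for a single feature it reads $|\sin k\theta|\le k|\sin\theta|$. What is new, to our knowledge, is its use to deduce the bound for short vectors from the bound for long ones.

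\paragraph{Remark on the dependence on $\eps$.}
Compared with (\ref{eq:CP}), Theorem~\ref{thm:main} has no $d$ inside the logarithm and no factor $d$ in front of $\log(1/\delta)$. It keeps the term $\eps^{-2}d\log(1/\eps)$, which comes from the mesh of the net and which the chaining argument of~\cite{DDb} removes. Our count and that of~\cite{DDb} agree up to a constant factor when $\M\ge1/\eps$.

\end{document}
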